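# Noise Tolerant Learning by Statistical Queries Is Self-Dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchanging the roles of concepts and instances turns a learning problem into its *dual*. We prove that a problem is distribution-free learnable from polynomially many statistical queries of inverse polynomial tolerance if and only if its dual is. This holds for clean labels (hence for random classification noise), for Massart noise, for agnostic learning and for real valued concepts. In each case we characterize the query complexity, up to a polynomial, by one parameter in which concepts and instances play identical roles. For clean labels it says that a class is hard exactly when, under some weighting of the rows and columns of its matrix, both the zeros and the ones support an expander.

The parameter also distinguishes the noise models. Every class is contained in the class of pairwise intersections of two learnable classes, whereas agnostic learnability is preserved under intersection. Some learnable classes cease to be learnable under Massart noise of any fixed rate $\eta$, even to error $\eta+\epsilon$. All these results concern the number and tolerance of the queries. For running time, duality fails under a standard cryptographic assumption.

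## 1 Introduction

A learner who looks at the sample only through averages is hardly disturbed by random errors in the labels. Kearns [15] made this precise with the *Statistical Query* (SQ) model, and showed that every SQ algorithm can be run under random classification noise. Most known noise tolerant algorithms that use random examples are of this kind, the main exception being the parity algorithm of [5]. The model has since become a standard tool for studying stronger noise as well.

Fine, Gilad-Bachrach, Mendelson and Tishby [13] asked for simple parameters which determine whether a class can be learned under noise, and proposed to look for them in the dual problem. Assuming a prior and membership queries, they derived noise tolerance from learnability and density of the dual. They left a complete characterization open. We show that for statistical queries the link between the two problems is an equivalence, which requires no prior, density or membership queries.

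For a fixed distribution of instances, weak SQ learning is characterized by the SQ dimension [4], and strong learning by its refinements [19, 20, 10]. For distribution-free learning, three parameters which respect duality have been considered, and none gives a characterization. The largest SQ dimension over all distributions is polynomially related to the inverse discrepancy under product measures [18], but it can be exponentially too small [11]. Margin complexity governs correlational queries [9], but it can be exponentially too large [9, 18]. The dimension needed for an embedding in halfspaces was ruled out by Patel [17]. Feldman [11] did characterize SQ complexity, for general search problems over distributions, by a dimension in which concepts and instances have quite different roles. To our knowledge, no polynomial relation between the primal and dual complexities was known.

Throughout, the sample space $\Omega$ and the class $\mathcal H$ are finite. The numbers $n=\ln(2|\Omega|)$ and $n^*=\ln(2|\mathcal H|)$ measure the sizes of an instance and of a concept. We write $SQ_\epsilon$ for the least integer $s\ge1$ such that $s$ queries of tolerance $1/s$ suffice for accuracy $\epsilon$, and $SQ^*_\epsilon$ for the same quantity in the dual problem. The letters $c,C$ denote positive absolute constants.

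**Theorem 1.** *In every noise model of section 2, for every learning problem and every $0<\epsilon<1$,*
$$SQ^*_{12\epsilon}\le C\,n^*\,\epsilon^{-15}\,(SQ_\epsilon)^{12}. \tag{1}$$
*If both learners are told the distribution of their instances, then (1) holds without the factor $n^*$.*

The dual of the dual is the original problem, so the bound also holds in the opposite direction. Our proof builds on Feldman's combination of the minimax theorem with multiplicative updates [11]. The new step shows that every obstacle to learning can be localized to one in which concept, instance and label all look independent. Such an obstacle can be transposed.

Section 2 defines the noise models. Section 3 introduces the symmetric parameter and deduces Theorem 1 from a characterization, which is proved in section 4. In section 5 we use the parameter to compare the noise models, and section 6 lists open questions. Appendix A shows that the factor $n^*$ is needed and that the theorem does not extend to running time.

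## 2 Noise Models and the Dual Problem

A learning problem $\langle\Omega,\mathcal H\rangle$ is a matrix with entries $h(\omega)$, in which rows and columns may repeat. Its dual $\langle\mathcal H,\Omega\rangle$ is the transposed matrix. An example is a pair $(\omega,y)\in\Omega\times\{0,1\}$. We write $D[\psi]$ for the integral of a function $\psi$ against a measure $D$.

**Definition 1.** *A* noise model *consists of:*

- *for each possible entry $v$, an interval $I_v\subseteq[0,1]$ of permitted probabilities of the label $1$;*
- *a loss $\ell(z,y)\in[0,1]$, continuous in a prediction $z$ which ranges over a compact set;*
- *a benchmark $\beta(v,y)\in[0,1]$.*

*A concept $h$ and a distribution $D$ on examples form an* admissible pair *if $D(y=1\mid\omega)\in I_{h(\omega)}$ whenever $\omega$ has positive probability. A predictor $g$ is* $\epsilon$-accurate *for this pair if*
$$D[\ell(g(\omega),y)]\le D[\beta(h(\omega),y)]+\epsilon .$$

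Here are the main examples. In the first three the entries and predictions are binary, and $\ell$ is the zero-one loss.

- *Clean labels:* $I_v=\{v\}$ and $\beta=0$. By [15], learners for this model tolerate random classification noise.
- *Massart noise of rate $\eta$:* $I_0=[0,\eta]$, $I_1=[1-\eta,1]$ and $\beta=\eta$. Taking $\beta=\ell$ instead asks the learner to match the error of the target.
- *Agnostic learning:* $I_v=[0,1]$ and $\beta=\ell$.
- *Real valued concepts:* $v\in[0,1]$, $I_v=\{v\}$, and $\ell=\beta$ is the square loss. Accuracy then means $D[(g-h)^2]\le\epsilon$.

A statistical query is a function $\psi:\Omega\times\{0,1\}\to[-1,1]$. An oracle of tolerance $\tau$ may answer it with any number within $\tau$ of $D[\psi]$. The learner may be adaptive and randomized. It must return an $\epsilon$-accurate predictor with probability at least $2/3$, for every admissible pair and every such oracle.

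This is the *distribution-free* setting, which we use unless stated otherwise. In the *known distribution* setting, the learner is also given the marginal of $D$ on $\Omega$, and we take the worst case over marginals. A family of problems is *learnable* if $SQ_\epsilon$ is bounded by a polynomial in $1/\epsilon$ and the description lengths of instances and concepts.

## 3 A Symmetric Parameter

We consider experiments in which the concept and the instance are both random.

**Definition 2.** *A* scenario *is a random triple $(h,\omega,y)$ such that $\Pr[y=1\mid h,\omega]\in I_{h(\omega)}$ almost surely. Its* gap *and its* dependence *are*
$$\mathrm{gap}=\min_z\mathbb E\,\ell(z,y)-\mathbb E\,\beta(h(\omega),y),$$
$$\mathrm{dep}=\max_{u,\phi,i}\Big|\mathbb E\big[u(h)\phi(\omega)1_{y=i}\big]-\mathbb Eu(h)\cdot\mathbb E\phi(\omega)\cdot\Pr[y=i]\Big|,$$
*where $u:\mathcal H\to[-1,1]$, $\phi:\Omega\to[-1,1]$ and $i\in\{0,1\}$. Put*
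$$\kappa_\epsilon=\inf\big(\{1\}\cup\{\mathrm{dep}:\ \mathrm{gap}\ge\epsilon\}\big).$$
*In the known distribution setting, only scenarios with independent $h$ and $\omega$ are allowed.*

Thus $\kappa_\epsilon$ is the amount of dependence that must be visible whenever no constant prediction comes close to the benchmark. Exchanging $h$ and $\omega$ leaves the definition unchanged, so a problem and its dual have the same $\kappa_\epsilon$.

**Theorem 2.** *In every noise model and for every $0<\epsilon\le1$,*
$$SQ_{\epsilon/4}\ge\frac{\epsilon}{\sqrt{30\,\kappa_\epsilon}}\qquad\text{and}\qquad SQ_{3\epsilon}\le\frac{C\,n}{\epsilon^3\kappa_\epsilon^6}. \tag{2}$$
*In the known distribution setting the same holds with $1$ in place of $n$.*

**Proof of Theorem 1:** We may assume $12\epsilon<1$, since otherwise every predictor is $12\epsilon$-accurate. The first inequality in (2) gives $1/\kappa_{4\epsilon}\le2(SQ_\epsilon/\epsilon)^2$. Substitute this in the second inequality, applied to the dual problem with $4\epsilon$ in place of $\epsilon$. □

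For clean labels the parameter has a simpler form, which does not involve $\epsilon$. The *cut norm* of a signed measure $\sigma$ on $\mathcal H\times\Omega$ is
$$\|\sigma\|=\max_{u,\phi}\big|\sigma[u(h)\phi(\omega)]\big|,$$
with $u,\phi$ as above. A probability measure which is close to a product measure in this norm is a weighted bipartite expander.

**Definition 3.** *For a binary problem, let*
$$\lambda=\min_{\pi,\nu^0,\nu^1}\ \max_{i\in\{0,1\}}\|\nu^i-\pi\|,$$
*where $\pi$ is a product probability measure on $\mathcal H\times\Omega$ and $\nu^i$ is a probability measure supported on the entries equal to $i$. For a constant matrix put $\lambda=1$.*

**Corollary 1.** *For clean labels and $\epsilon\le1/8$,*
$$c\,\lambda^{-1/2}\le SQ_\epsilon\le C\,n\,\epsilon^{-9}\lambda^{-6}.$$

**Proof:** We use two observations, valid in all models with the zero-one loss.

(i) If a scenario has gap at least $\epsilon$, then each label has probability at least $\epsilon$. Hence the law of $(h,\omega)$ given either label is within $\mathrm{dep}/\epsilon$ of the product of the marginals of $h$ and $\omega$.

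(ii) Let $\nu^0,\nu^1$ be within $d$ of a product measure $\pi$. Choose $y$ by a fair coin and draw $(h,\omega)$ from $\nu^y$. Then $\mathbb Eu$ and $\mathbb E\phi$ are within $d$ of $\pi[u]$ and $\pi[\phi]$, so the dependence is at most $3d/2$.

For clean labels, (i) gives $\kappa_\epsilon\ge\epsilon\lambda$ for $\epsilon\le1/2$, and (ii) gives $\kappa_{1/2}\le3\lambda/2$. Now apply Theorem 2. □

For example, the incidence graph of a projective plane of order $q$ and its complement both have normalized second singular value at most $q^{-1/2}$. Thus $\lambda\le q^{-1/2}$, which recovers the hardness of learning lines [11]. In the other direction, if every product measure gives mass at least $\delta$ to some monochromatic rectangle, then $\lambda\ge\delta$.

## 4 From the Parameter to a Learning Algorithm

We now prove Theorem 2. The lower bound follows the usual pattern of answering queries according to a fixed reference distribution.

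**Proof of the lower bound:** Take a scenario with gap at least $\epsilon$ and dependence $d$. Let $D_h$ be the law of $(\omega,y)$ given $h$, so that $(h,D_h)$ is admissible. Let $m$ be the product of the laws of $\omega$ and $y$. For any query $\psi$, choose $u(h)$ to be the sign of $D_h[\psi]-m[\psi]$ and treat the two labels separately. This gives
$$\mathbb E_h\big|D_h[\psi]-m[\psi]\big|\le2d. \tag{3}$$

Put $L=\min_z\mathbb E\,\ell(z,y)$. Every predictor has loss at least $L$ under $m$. Call $h$ *good* if $D_h[\beta(h(\omega),y)]\le L-\epsilon/2$. Since the gap is at least $\epsilon$ and $L\le1$, a random $h$ is good with probability at least $\epsilon/2$.

Consider a learner for accuracy $\epsilon/4$ with $s$ queries of tolerance $1/s$. For the pair $(h,D_h)$, let the oracle answer $m[\psi]$ whenever this is legal, and $D_h[\psi]$ otherwise. Fix the learner's coins. Let $\psi_1,\dots,\psi_s$ and $g$ be its queries and output when all the answers come from $m$. These do not depend on $h$. This remains true in the known distribution setting, where all the $D_h$ have the same marginal.

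Apply (3) and Markov's inequality to the queries and to the loss of $g$. Outside a set of concepts of probability at most $2ds^2+8d/\epsilon$, all the answers $m[\psi_i]$ are legal and $g$ has loss greater than $L-\epsilon/4$ under $D_h$. The learner fails on every good concept outside this set. Averaging over the coins,
$$\frac23\cdot\frac\epsilon2\le2ds^2+\frac{8d}{\epsilon}.$$
Hence $1/d\le30s^2/\epsilon^2$. □

For the upper bound set
$$K=\lceil9/\kappa_\epsilon\rceil,\qquad\gamma=\frac{\epsilon}{3K^2}\ge\frac{\epsilon\kappa_\epsilon^2}{300}.$$
The learner maintains a guess $m$ for $D$, with full support. Let $g_m$ be a predictor with the smallest possible loss under $m$. An admissible pair is *unsolved at $m$* if $g_m$ is not $3\epsilon$-accurate for it. In the known distribution setting we discard instances of probability zero, and consider only pairs and guesses with the given marginal.

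**Lemma 1.** *For every guess $m$ there is a distribution $Q_m$ on queries such that every pair $(h,D)$ unsolved at $m$ satisfies*
$$\mathbb E_{\psi\sim Q_m}\big|D[\psi]-m[\psi]\big|\ge\gamma .$$

**Proof:** Suppose not, and apply the minimax theorem to the finite set of $\pm1$ valued queries. We obtain a finitely supported distribution $\Pi$ on unsolved pairs such that
$$\mathbb E_{(h,D)\sim\Pi}\big|D[\psi]-m[\psi]\big|\le\gamma \tag{4}$$
for all these queries. By convexity, (4) holds for every query.

Draw $(h,D)$ from $\Pi$ and then $(\omega,y)$ from $D$. The triple $(h,\omega,y)$ is a scenario, because each $I_v$ is convex. The law $\bar D$ of $(\omega,y)$ satisfies $|\bar D[\psi]-m[\psi]|\le\gamma$ for every query.

Partition $\Omega$ into $K$ cells, so that on each cell $m(y=1\mid\omega)$ lies in an interval of length $1/K$. Conditioning on $\omega\in B$, for a cell $B$ of positive probability, gives another scenario. In the known distribution setting, $h$ and $\omega$ are independent before the conditioning, and therefore also after it. We shall find a cell whose scenario has gap at least $\epsilon$ and dependence below $\kappa_\epsilon$, which is a contradiction.

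*Some heavy cell has a large gap.* Let $g'$ predict, on each cell, the best constant for $\bar D$ on that cell. Write $\ell_g$ for the query $\ell(g(\omega),y)$. Since $g_m$ is optimal under $m$,
$$\bar D[\ell_{g'}]\ge m[\ell_{g'}]-\gamma\ge m[\ell_{g_m}]-\gamma\ge\bar D[\ell_{g_m}]-2\gamma .$$
All pairs in the support of $\Pi$ are unsolved, so
$$\sum_B\bar D(B)\,\mathrm{gap}(B)=\bar D[\ell_{g'}]-\mathbb E\,\beta(h(\omega),y)>3\epsilon-2\gamma\ge2\epsilon .$$
Gaps are at most $1$, so the cells of probability below $\epsilon/K$ contribute at most $\epsilon$ to the sum. Hence some cell $B$ has probability $w\ge\epsilon/K$ and gap at least $\epsilon$.

*This cell has small dependence.* Choose $t_0,t_1\ge0$ with $t_0+t_1=1$ and $|m(y=i\mid\omega)-t_i|\le1/K$ on $B$. Let $\mathbb E_B$ denote expectation given $\omega\in B$. Fix $u,\phi,i$, and put $\bar u=\mathbb E_\Pi u(h)$ and $\psi=\phi\,1_B\,1_{y=i}$. From (4) and the choice of $t_i$,
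$$\big|w\,\mathbb E_B[u\phi1_{y=i}]-\bar u\,m[\psi]\big|\le\gamma,$$
$$\big|m[\psi]-t_i\,m[\phi1_B]\big|\le\frac{w+\gamma}K,\qquad\big|m[\phi1_B]-w\,\mathbb E_B\phi\big|\le\gamma .$$
Combining these and dividing by $w$,
$$\big|\mathbb E_B[u\phi1_{y=i}]-\bar u\,t_i\,\mathbb E_B\phi\big|\le\frac1K+\frac{3\gamma}w\le\frac2K. \tag{5}$$
Taking $u=\phi=1$ in (5) gives $|\mathbb E_B1_{y=i}-t_i|\le2/K$. Taking $\phi=1$ and summing over $i$ gives $|\mathbb E_Bu-\bar u|\le4/K$. Substituting both in (5), the dependence is at most $8/K<\kappa_\epsilon$. □

The algorithm makes $T=\lceil384n/\gamma^3\rceil$ queries.

1. Let $m_1$ be the uniform distribution on $\Omega\times\{0,1\}$.
2. For $t=1,\dots,T$:
   - Draw $\psi$ from $Q_{m_t}$ and ask it with tolerance $\gamma/8$. Let $\Delta$ be the answer minus $m_t[\psi]$.
   - If $|\Delta|>3\gamma/8$, let $m_{t+1}$ be proportional to $m_t\exp(\mathrm{sign}(\Delta)\gamma\psi/4)$. Otherwise let $m_{t+1}=m_t$.
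3. Return $g_{m_t}$ for a uniformly random $t\le T$.

**Proof of the upper bound:** Suppose that an update occurs at $m$, and replace $\psi$ by $\mathrm{sign}(\Delta)\psi$. Then $D[\psi]-m[\psi]>\gamma/4$. By Hoeffding's lemma, the relative entropy $KL(D\|m)$ changes by
$$-\frac\gamma4D[\psi]+\ln m\big[e^{\gamma\psi/4}\big]\le-\frac\gamma4\big(D[\psi]-m[\psi]\big)+\frac{\gamma^2}{32}\le-\frac{\gamma^2}{32}.$$
Initially it is at most $n$, so there are at most $32n/\gamma^2$ updates.

If the true pair is unsolved at $m_t$, then by Lemma 1 we have $|D[\psi]-m_t[\psi]|>\gamma/2$ with probability at least $\gamma/4$. This event forces an update. The expected number of steps at which the pair is unsolved is therefore at most $128n/\gamma^3\le T/3$. So the output is $3\epsilon$-accurate with probability at least $2/3$. Since $1/T\le\gamma/8$, we get $SQ_{3\epsilon}\le T$.

In the known distribution setting, start from the given marginal with a fair label, and normalize each update separately for each $\omega$ so as to keep the marginal. Hoeffding's lemma, applied for each $\omega$, gives the same decrease. The initial relative entropy is now at most $\ln2$, so $n$ may be replaced by $1$. □

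## 5 Comparing the Noise Models

A hierarchy of noise tolerance was suggested in [13]. We use Theorem 2 to show that clean labels, Massart noise and agnostic learning behave very differently.

### 5.1 Clean labels

The *dimension* of a binary problem is the least $r$ for which its concepts and instances can be represented by homogeneous halfspaces and points in $\mathbb R^r$.

**Theorem 3.** *There is a polynomial $p$ with the following properties for all $N\ge3$.*

*(a) For every binary problem with $|\Omega|,|\mathcal H|\le N$ there are classes $\mathcal H_+,\mathcal H_-$ on $\Omega$, each with $SQ_\epsilon\le p(\log N,1/\epsilon)$ for clean labels, such that every $h\in\mathcal H$ equals $h_+\wedge h_-$ for some $h_\pm\in\mathcal H_\pm$.*

*(b) Some binary problem with $|\Omega|=|\mathcal H|=N$ satisfies the same bound and has dimension at least $cN$.*

Applied to parities, which are exponentially hard [15], part (a) shows that intersecting two learnable classes can give an exponentially hard class. The existence of a separation between SQ complexity and dimension is due to Patel [17]. Part (b) shows that the dimension can be as large as possible, up to a constant factor.

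Choose independent uniform vectors $a_h,b_\omega\in\{\pm1\}^k$, one for each concept and each instance. Let $S_+$ be the set of entries with $\langle a_h,b_\omega\rangle>0$, and let $S_-$ be its complement.

**Lemma 2.** *Let $|\Omega|,|\mathcal H|\le N$ and $k\ge C_0\ln^5N$, where $N\ge3$ and $C_0$ is a large absolute constant. With probability at least $0.9$ the following holds. Every binary matrix whose ones, or whose zeros, are all contained in one of the sets $S_\pm$ has $\lambda\ge1/(2k^2)$.*

**Proof:** Let $\Phi(a)$ be the vector of all multilinear monomials of degree one or two in $a$. It has at most $k^2$ coordinates. For a unit vector $e$, the polynomial $\langle e,\Phi(a)\rangle$ has degree at most two and $L_2$ norm one. By Bonami's inequality [16], its $L_q$ norm is at most $q-1$ for $q\ge2$. Hence $\ln\mathbb E\exp(c\langle e,\Phi(a)\rangle)\le1$. The average of $\langle e,\Phi(a_h)\rangle$ over a fixed set of $k^2$ concepts therefore exceeds $\xi$ with probability at most $\exp(k^2(1-c\xi))$.

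Take a union bound over the at most $N^{k^2}$ such sets, and over a $\frac12$-net of the unit sphere with at most $5^{k^2}$ points. With probability at least $0.99$, every average of $\Phi(a_h)$ over $k^2$ distinct concepts has Euclidean norm at most $\Lambda=C\ln N$. The same bound then holds for every distribution with atoms at most $k^{-2}$, since it is a mixture of such averages. The same argument applies to instances. Also, by Hoeffding's inequality, with probability at least $0.99$ every entry of $J(h,\omega)=\langle a_h,b_\omega\rangle$ has absolute value at most $M=C\sqrt{k\ln N}$.

Assume these three events. Take a nonconstant matrix as in the statement, and let $\pi=P\times\mu$, $\nu^0$, $\nu^1$ attain $\lambda$.

Suppose first that $P(h)>k^{-2}$ for some $h$. The rectangle $\{h\}\times\{\omega:h(\omega)\ne i\}$ has $\nu^i$ measure zero, so its $\pi$ measure is at most $\lambda$. Summing over $i$ gives $2\lambda\ge P(h)>k^{-2}$. A large atom of $\mu$ is treated in the same way.

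Otherwise, the bounds on $\Phi$ and the Cauchy–Schwarz inequality give
$$|\pi[J]|\le\Lambda^2,\qquad\pi[J^2]\ge k-2\Lambda^2 .$$
One of $\nu^0,\nu^1$, call it $\nu$, is supported in $S_+$ or in $S_-$. The function $J$ does not change sign there, so $\nu[J^2]\le M|\nu[J]|$. Now $J$ and $J^2$ are sums of $k$ and $k^2$ products $u(h)\phi(\omega)$, respectively. Therefore
$$k-2\Lambda^2-k^2\lambda\le M(\Lambda^2+k\lambda).$$
For large $C_0$ we have $M\le k$ and $(M+2)\Lambda^2\le k/2$. Thus $\lambda\ge1/(4k)\ge1/(2k^2)$. □

**Proof of Theorem 3:** Fix vectors as in Lemma 2, with $k=\lceil C_0\ln^5N\rceil$. For (a), let $h_\pm(\omega)=h(\omega)$ when $(h,\omega)\in S_\pm$, and $h_\pm(\omega)=1$ otherwise. Then $h=h_+\wedge h_-$, and the zeros of $\mathcal H_\pm$ lie in $S_\pm$. Apply Lemma 2 and Corollary 1.

For (b), one of the sets $S_\pm$ has at least $N^2/2$ entries, so the lemma applies to at least $2^{N^2/2}$ matrices. For $r\le N/2$, at most $(CN/r)^{2rN}$ binary $N\times N$ matrices have dimension at most $r$ (see [1]). This is less than $2^{N^2/2}$ when $r\le cN$. □

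### 5.2 Massart noise

Halfspaces can be learned to error $\eta+\epsilon$ under Massart noise [7], although there are SQ lower bounds for the harder goal of matching the target's error [6, 8]. One might hope that error $\eta+\epsilon$ is within reach for every SQ learnable class, which would extend Kearns' theorem to Massart noise. We show that this is false. The proof combines Lemma 2 with moment matching, a method also used in [8].

**Theorem 4.** *Fix $0<\eta<1/2$. For infinitely many $k$ there is a binary problem with $|\Omega|=|\mathcal H|\le2^k$ such that:*

- *for clean labels, $SQ_\epsilon\le Ck^{13}\epsilon^{-9}$ for all $\epsilon\le1/8$;*
- *under Massart noise of rate $\eta$, reaching error $\eta+1/(4k)$ has SQ complexity $k^{\omega(1)}$, even in the known distribution setting.*

**Proof:** Fix an integer $j\ge1$, let $k$ be large in terms of $j$ and $\eta$, and put $N=\binom kj$. For uniform $x\in\{\pm1\}^k$ let $t=k^{-1/2}\sum x_i$ and $\chi=\prod x_i$. Let $W$ be the span of the $2j$ functions $t^i$ and $\chi t^i$, for $0\le i<j$.

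*A function with small Fourier coefficients.* We have $\mathbb E[\chi e^{\mathrm i\xi t}]=(\mathrm i\sin(\xi/\sqrt k))^k\to0$. Together with the central limit theorem, this shows that $(t,\chi)$ converges in law to a standard Gaussian and an independent fair sign. Hence the Gram matrix of the $2j$ functions, for the form $\mathbb E[ff'1_{0<t\le1}]$, converges to a positive definite matrix. The moments of $t$ are bounded uniformly in $k$. So for large $k$ there is $f_0\in W$ with
$$\mathbb E[f_0f\,1_{0<t\le1}]=\mathbb E[f\,1_{t\le0}]\qquad\text{for all }f\in W,$$
and $|f_0|\le C_j$ on $\{0<t\le1\}$, where $C_j\ge1$ does not depend on $k$.

Choose $\epsilon_j>0$ so that $p_0=\eta+2\epsilon_j\le1/2$ and $2\epsilon_jC_j\le\eta$. Put
$$G=2\epsilon_j\big(f_01_{0<t\le1}-1_{t\le0}\big).$$
Then $|G|\le\eta$. The function $G$ is symmetric and orthogonal to $W$, so $\widehat G(S)=0$ unless $j\le|S|\le k-j$. By symmetry each remaining coefficient occurs at least $N$ times. Parseval's identity gives
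$$\sum_S\widehat G(S)^4\le1/N. \tag{6}$$

*The problem.* Take $N$ concepts and $N$ instances, with random vectors as in Lemma 2. Let $a_hb_\omega$ denote the coordinatewise product. We define each entry $h(\omega)$ together with a probability $\theta(h,\omega)$ for the label $1$.

- On $S_-$, put $h(\omega)=0$ and $\theta=\eta$.
- On $S_+$, let $h(\omega)=1$ with probability $p_0+G(a_hb_\omega)$, independently for each entry, and put $\theta=h(\omega)$.

These labels are permitted by the Massart model. Let $F=\theta-p_0$. Given the vectors, the entries of $F$ are independent and have means $G(a_hb_\omega)$.

Let $\Gamma\ge0$ be the average of $F(h,\omega)F(h,\omega')F(h',\omega)F(h',\omega')$ over all $h,h',\omega,\omega'$. A term with $h\ne h'$ and $\omega\ne\omega'$ has expectation $\sum_S\widehat G(S)^4$. The other terms form a fraction at most $2/N$ of the total. By (6), $\mathbb E\Gamma\le3/N$. We can therefore fix an outcome for which $\Gamma\le6/N$ and the conclusion of Lemma 2 holds.

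*The two complexities.* All the ones lie in $S_+$, so Lemma 2 and Corollary 1 give the bound for clean labels.

For Massart noise, take $h$ and $\omega$ uniform and independent, and draw $y$ according to $\theta$. Two applications of the Cauchy–Schwarz inequality give
$$|\mathbb E[u\phi F]|\le\Gamma^{1/4}\le\delta:=(6/N)^{1/4}$$
for all $u,\phi$. Thus $|\Pr[y=1]-p_0|\le\delta$ and the dependence is at most $2\delta$. The gap is at least $2\epsilon_j-\delta$, which is at least $\epsilon_j$ for large $k$. By Theorem 2,
$$SQ_{\epsilon_j/4}\ge c\,\epsilon_jN^{1/8}.$$
If also $k\ge\max(j^2,1/\epsilon_j)$, then $N\ge k^{j/2}$ and $SQ_{1/(4k)}\ge c\,k^{j/16-1}$. Choose one such $k$ for each $j$, in increasing order. □

### 5.3 Agnostic learning

In the agnostic model the parameter measures how well expanders estimate the density of the matrix. For a binary matrix $A$, let
$$\rho_\epsilon(A)=\inf\big(\{1\}\cup\{\|\nu-\pi\|:\ |\nu[A]-\pi[A]|\ge\epsilon\}\big),$$
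where $\nu$ is any probability measure on the entries and $\pi$ is any product probability measure.

**Theorem 5.** *(a) In the agnostic model, $\epsilon\rho_\epsilon\le\kappa_\epsilon\le\frac32\rho_{2\epsilon}$.*

*(b) If two families of classes on the same sample spaces have agnostic SQ complexity polynomial in $n$ and $1/\epsilon$, then so does the class of their pairwise intersections.*

**Proof:** (a) Take a scenario with gap at least $\epsilon$. Let $p_i=\Pr[y=i]$, let $\nu^i$ be the law of $(h,\omega)$ given $y=i$, and let $\pi$ be the product of the marginals. If $|\nu^i[A]-\pi[A]|<\epsilon$ for both $i$, then
$$\Pr[h(\omega)\ne y]=p_1(1-\nu^1[A])+p_0\nu^0[A]>\min(p_0,p_1)-\epsilon,$$
contrary to the assumed gap. So observation (i) in the proof of Corollary 1 gives $\rho_\epsilon\le\mathrm{dep}/\epsilon$.

Conversely, suppose $|\nu[A]-\pi[A]|\ge2\epsilon$. Name these two measures $\nu^0,\nu^1$ so that $\nu^1[A]>\nu^0[A]$. The scenario of observation (ii) has gap at least $\epsilon$ and dependence at most $\frac32\|\nu-\pi\|$.

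(b) Regard the two classes as matrices $A_1,A_2$ whose rows are indexed by pairs of concepts. This does not decrease $\rho_\epsilon$, because merging rows does not increase the cut norm. By (a) and Theorem 2, both matrices satisfy $\rho_\epsilon\ge r(\epsilon)$, where $r(\epsilon)\le1$ and $1/r(\epsilon)$ is polynomial in $n$ and $1/\epsilon$.

We first construct sandwiching approximations, by the duality argument of Bazzi [3]. Let $\mathcal B$ be the convex hull of the products $u(h)\phi(\omega)$. It contains the constant $1$ and is closed under negation and entrywise multiplication. Moreover $\|\sigma\|=\max_{B\in\mathcal B}\sigma[B]$. Fix a product measure $\pi$. For $A\in\{A_1,A_2\}$ and every $\nu$,
$$|\nu[A]-\pi[A]|\le\epsilon+\|\nu-\pi\|/r(\epsilon).$$
By the minimax theorem there is $B\in\mathcal B$ such that, at every entry,
$$A\le U:=\pi[A]+\epsilon+\frac{B-\pi[B]}{r(\epsilon)}.$$
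This upper approximation satisfies $\pi[U-A]=\epsilon$ and $U\in(4/r(\epsilon))\mathcal B$. A lower approximation with the same properties is obtained in the same way.

Put $\delta=\epsilon r(\epsilon)/21$, and suppose that $\sigma=\nu-\pi$ has norm at most $\delta r(\delta)/4$. Let $U$ be the upper approximation of $A_1$ at accuracy $\delta$. Then $|\sigma[A_1]|<\delta$, and $|\sigma[UB]|\le\delta$ for every $B\in\mathcal B$. In particular $\nu[U-A_1]\le3\delta$. Hence for every $B\in\mathcal B$,
$$|\sigma[A_1B]|\le|\sigma[UB]|+\nu[U-A_1]+\pi[U-A_1]\le5\delta .$$
If $U'$ is the upper approximation of $A_2$ at accuracy $\epsilon$, it follows that
$$\nu[A_1A_2]\le\nu[A_1U']\le\pi[A_1U']+\frac{20\delta}{r(\epsilon)}<\pi[A_1A_2]+2\epsilon .$$
The lower approximation gives the opposite bound. Thus $\rho_{2\epsilon}(A_1A_2)\ge\delta r(\delta)/4$, which is inverse polynomial. Apply (a) and Theorem 2. □

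## 6 Concluding Remarks and Open Questions

For statistical queries, noise tolerance is a property of the matrix of a learning problem, and does not depend on which side is regarded as the concepts. The same conclusion carries over to models that are polynomially equivalent to statistical queries, such as learning with local differential privacy [14].

Our characterization does not cover algorithms outside the SQ model, including those which use membership queries as in [13]. It would be interesting to know whether some form of duality survives there.

We have not optimized the exponents in (1). Also, in Theorem 4 the exponent of the lower bound grows only as $\epsilon$ decreases. We do not know whether, for each *fixed* $\epsilon$, every learnable class can be learned to error $\eta+\epsilon$ under Massart noise with polynomial SQ complexity.

## A Two Examples on the Limits of Duality

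Both examples have clean labels.

### A.1 Prefixes

The primal and dual VC dimensions can be exponentially far apart [2]. For distribution-free SQ complexity, a comparable gap appears if the factor $n^*$ in (1) is ignored.

Let $\Omega=\{0,1\}^k$, let $\mathcal H$ consist of the strings of length at most $k$, and let $h(\omega)=1$ when $h$ is a prefix of $\omega$. Here $n^*$ is of order $k$. We show that
$$SQ_\epsilon=O_\epsilon(\log k\log\log k)\qquad\text{and}\qquad SQ^*_{1/10}\ge ck/\log k .$$
Thus the dependence on $n^*$ in (1) is optimal up to logarithmic factors.

*The primal problem.* Let $p=\Pr[y=1]$. One query shows either that $p\le\epsilon$, in which case we predict $0$, or that $p\ge\epsilon/2$. For $i\le k$ put
$$c_i=\sum_{|v|=i}\Pr[y=1\text{ and }\omega_{\le i}=v]^2 .$$
Then $c_i=p^2$ for $i\le|h|$. For a random $\phi:\{0,1\}^i\to\{\pm1\}$, the square of $D[y\phi(\omega_{\le i})]$ has mean $c_i$. So $O_\epsilon(\log\log k)$ queries of tolerance $c\epsilon^2$ estimate $p^2-c_i$ within $\delta=\epsilon^2/20$, with failure probability $o(1/\log k)$.

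Accept $i$ if this estimate is at most $\delta$. Binary search finds an accepted $i$ such that either $i=k$ or $i+1$ is rejected. If all the estimates are correct, then $i\ge|h|$ and $c_i\ge p^2-2\delta$. Hence some $v$ of length $i$ carries positive examples of mass at least $c_i/p\ge p-\epsilon/5$. This $v$ extends $h$.

For any $\phi$, the number $D[y\phi(\omega_{\le i})]$ has the sign of $\phi(v)$ and absolute value at least $\epsilon/10$. Learn $\phi(v)$ for $O(\log(1/\epsilon))$ fresh random functions $\phi$, and predict $1$ when $\omega_{\le i}$ agrees with $v$ under all of them. The false negatives have mass at most $\epsilon/5$. By Markov's inequality, the false positives have mass at most $\epsilon/2$ with probability at least $0.9$.

*The dual problem.* We use a counting argument related to the one of [12]. For a target $\omega$, take the uniform distribution on the $2k$ strings $\omega_{<i}0$ and $\omega_{<i}1$. A predictor with error at most $1/10$ predicts $\omega_i$ from $\omega_{<i}$ at all but $k/5$ positions. These positions determine $\omega$, so one predictor is accurate for at most $2^{0.73k}$ targets.

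An oracle of tolerance $1/s$ may round its answers to one of $s+1$ values. With its coins fixed, a learner then has at most $(s+1)^s$ possible outputs. Hence $(s+1)^s\,2^{0.73k}\ge\frac23\,2^k$, which gives $s\ge ck/\log k$.

### A.2 Running Time

Assume that one-way permutations exist. Then there are a pseudorandom family of Boolean functions $F_a$ and a noninteractive commitment scheme $\mathrm{Com}(a;r)$ which is perfectly binding and computationally hiding. Let the concepts be pairs $(a,r)$ and the instances be pairs $(e,x)$. The label is $1$ when $e=\mathrm{Com}(a;r)$ and $F_a(x)=1$.

Consider a dual target $(e,x)$. Since $e$ determines $a$, its positive set is either empty or equal to $\{(a,r):\mathrm{Com}(a;r)=e\}$. If the positive examples have probability at least $\epsilon/2$, the queries $y\cdot(-1)^{\mathrm{Com}(a;r)_i}$ reveal the bits of $e$. So the dual problem has a polynomial time SQ learner.

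In the primal problem, choose the target $(a,r)$ at random, and let the instances be $(\mathrm{Com}(a;r),x)$ with $x$ uniform. By the hiding property, the commitment may be replaced by a commitment to an unrelated key. Predicting the label of a new instance would then break the pseudorandomness of $F_a$. So the primal problem has no polynomial time learner with efficiently evaluable predictors, even from clean examples.
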